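# A Short Proof of Near Optimal Policy Optimization via REPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacchiano, Lee, Bartlett and Nachum (2021) showed that gradient methods applied to the dual objective of *relative entropy policy search* (REPS) return near-optimal policies. We give a short proof of their guarantees for both exact and stochastic gradients. It rests on one inequality: up to the regularization bias, the suboptimality of a REPS policy is at most the rate at which the objective decreases in the direction of that policy's own value function. The proof uses neither strong duality nor a bound on the regularized optimum, and it needs no lower bound on state visitation. It recovers the $\widetilde O((1-\gamma)^{-2}\epsilon^{-2})$ rate for exact gradients and improves the stochastic rate from $\widetilde O((1-\gamma)^{-8}\epsilon^{-8})$ to $\widetilde O((1-\gamma)^{-6}\epsilon^{-6})$. The printed statements need three corrections, which we justify by counterexamples.

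## 1 Introduction

REPS (Peters et al., 2010) learns a policy by minimizing a log-sum-exp function of the advantages of a value vector and then taking a softmax of those advantages. Pacchiano et al. (2021), henceforth PLBN, addressed two obstacles to its analysis. A gradient method minimizes the objective only approximately, and sampled transitions give only biased estimates of its gradient.

PLBN treat the first obstacle through the regularized primal problem. They bound the optimal dual variables using the KKT conditions. They then construct an auxiliary value function that cancels the mismatch between two state distributions, deduce near-optimality for the regularized return, and remove the regularizer. The first two steps require every policy to visit every state.

We compare with the unregularized problem directly. The value function of any policy lies in the box of radius $1/(1-\gamma)$. If the policy derived from a vector $v$ is poor, then moving $v$ toward that policy's value function lowers the objective. Hence any near-minimizer over the box gives a good policy, wherever the unconstrained minimizer lies.

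For the second obstacle, we view the stochastic algorithm as minimizing the REPS objective of the empirical model, for which its importance weights are exact. One elementary tail bound then controls both the model error and the gradient noise.

## 2 Related Work

Zimin and Neu (2013) and Neu et al. (2017) analyze REPS with exact inner minimization as mirror descent. Bas-Serrano et al. (2021) allow optimization errors in a $Q$-function variant, under a concentrability assumption. Viano et al. (2022) build on that work and on PLBN to treat imitation learning. They note that their techniques can improve the tabular REPS rate, so we claim no priority for beating $\epsilon^{-8}$. We know of no earlier simplification of PLBN's proof.

The closest idea to ours comes from saddle-point methods. Cheng et al. (2020, Proposition 4) observed that the duality gap, evaluated at the value function of the extracted policy, equals that policy's suboptimality. See also Jin and Sidford (2020) and Neu and Okolo (2023). Our Lemma 1 applies their comparator to the softmax distribution of a single dual vector. Its bias term is the usual error of entropic smoothing (Nesterov, 2005), a technique applied to Markov decision processes by Pasechnyuk and Matyukhin (2021).

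The other tools are standard. Lemma 2 is the bound on the Frank–Wolfe gap found in Lacoste-Julien and Jaggi (2015). Lemma 4 uses the projected gradient argument of Zinkevich (2003), a Freedman-type inequality as in Beygelzimer et al. (2011), and the union bound of Weissman et al. (2003). We prove each in the form needed. Our contribution is to show that these tools suffice.

## 3 Contributions

1. We prove PLBN's guarantee for Accelerated Gradient Descent (their Theorem 2 and ours). Two lemmas of a few lines and a Hessian computation replace their Lemmas 1–6. The only result we import is the generic convergence theorem for that optimizer, which they also import.
2. We prove their guarantee for biased stochastic gradients (their Theorem 3 and ours), with explicit constants and a better rate. Appendix A replaces their Appendices E and F and imports no concentration theorem.
3. We deduce state-by-state and regularized guarantees (Corollary 1). These are the only results that use their visitation assumption.

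Numbered references to PLBN follow the arXiv version of March 2021.

## 4 Background

### 4.1 RL as an LP

Let $(\mathcal S,\mathcal A,P,r,\mu,\gamma)$ be a finite discounted Markov decision process (MDP) with $|\mathcal S|\ge2$ and initial distribution $\mu$.

**Assumption 1.** All rewards $r_{s,a}$ lie in $[0,1]$.

A policy $\pi$ has a value vector $v^\pi\in[0,\frac1{1-\gamma}]^{\mathcal S}$ and a visitation distribution $\lambda^\pi_{s,a}=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr^\pi(s_k=s,a_k=a)$. We write $\lambda_s=\sum_a\lambda_{s,a}$. The normalized return is
$$R(\pi)=\langle\lambda^\pi,r\rangle=(1-\gamma)\langle\mu,v^\pi\rangle .$$
Let $\pi_\star$ be a policy that is optimal from every state, and let $R_\star=R(\pi_\star)$.

**Definition 1.** A policy $\pi$ is *$\epsilon$-optimal* if $R_\star-R(\pi)\le\epsilon$. It is *statewise $\epsilon$-optimal* if $\|v^{\pi_\star}-v^\pi\|_\infty\le\epsilon$.

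For $v\in\mathbb R^{\mathcal S}$, define
$$A^v_{s,a}=r_{s,a}+\gamma\sum_{s'}P_a(s'|s)v_{s'}-v_s,\qquad L^v_{s,a}=(1-\gamma)\langle\mu,v\rangle+A^v_{s,a}.$$
For a distribution $\lambda$, the Lagrangian of the max-return linear program is $\langle\lambda,L^v\rangle$. It equals $R(\pi)$ whenever either argument comes from $\pi$:
$$\langle\lambda^\pi,L^v\rangle=R(\pi)\quad\text{for every }v,\tag{1}$$
$$\langle\lambda,L^{v^\pi}\rangle=R(\pi)\quad\text{for every distribution with }\lambda_{s,a}=\lambda_s\pi(a|s).\tag{2}$$
In (1), the terms in $v$ cancel by the flow equations $\lambda^\pi_{s'}=(1-\gamma)\mu_{s'}+\gamma\sum_{s,a}\lambda^\pi_{s,a}P_a(s'|s)$. Identity (2) follows from the Bellman equations $\sum_a\pi(a|s)A^{v^\pi}_{s,a}=0$.

### 4.2 Regularized Policy Search

Fix $\eta>0$ and a reference distribution $q$ on $\mathcal S\times\mathcal A$.

**Assumption 2.** There is $\beta>0$ with $q_{s,a}\ge\beta$ for all $s,a$.

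Assumptions 1 and 2 hold throughout. Note that $2\le|\mathcal S||\mathcal A|\le1/\beta$. The REPS objective, its weights and its candidate primal solution are
$$J(v)=\frac1\eta\log\sum_{s,a}q_{s,a}e^{\eta L^v_{s,a}},\qquad B^v_{s,a}=\frac{e^{\eta A^v_{s,a}}}{\sum_{s',a'}q_{s',a'}e^{\eta A^v_{s',a'}}},\qquad\lambda^v_{s,a}=q_{s,a}B^v_{s,a}.$$
PLBN's dual objective is $J_D=J+1/\eta$. The REPS policy is $\pi^v(a|s)=\lambda^v_{s,a}/\lambda^v_s$. The definitions give
$$L^v_{s,a}=J(v)+\tfrac1\eta\log B^v_{s,a},\qquad B^v_{s,a}\le1/\beta.\tag{3}$$

PLBN also make the following assumption, which our two main theorems do not use.

**Assumption 3.** There is $\rho>0$ with $\lambda^\pi_s\ge\rho$ for all $\pi$ and $s$.

The algorithms work in a box $\mathcal D=[-D,D]^{\mathcal S}$. We allow any radius
$$D\ge\max\{1/(1-\gamma),\,1/\eta\}.$$
This includes PLBN's radius $D_0=\frac1{1-\gamma}\big(1+\frac1\eta\log\frac{|\mathcal S||\mathcal A|}{\beta\rho}\big)$.

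### 4.3 The guarantees to be proved

Put $\Lambda=\log(|\mathcal S||\mathcal A|/\beta)$ and $c''=\frac1\eta\big(1+\log\frac{|\mathcal S||\mathcal A|}{\beta^2\rho^4}\big)$. Under Assumptions 1–3, PLBN's Theorems 2 and 3 assert that REPS reaches accuracy $\epsilon$ with
$$T_0=\frac{(|\mathcal S|+1)^{3/2}(2+c'')^2}{(1-\gamma)^2\epsilon^2}\ \text{ exact gradients},\qquad\text{or}\qquad N_0=\widetilde O\Big(\frac1{\beta^2(1-\gamma)^8\epsilon^8}\Big)\ \text{ samples}.$$
The printed statements differ in three ways from what their argument supports.

- They set $\eta=1/(2\epsilon\Lambda)$. The bias term $2\Lambda/\eta$ in their Appendix D.1 calls for $\eta=4\Lambda/\epsilon$.
- With this $\eta$, their Corollary 2, on which that proof relies, requires $32\Lambda T_0$ iterations.
- Their definition of optimality is the statewise one, but their proof concludes $R_\star-R(\pi)\le\epsilon$.

Appendix C shows that the printed version is false on each of these points. We prove the corrected statements, and give the statewise guarantee with its dependence on $\rho$ in Corollary 1.

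## 5 Relative Entropy Policy Search

Let $\mathbf e_s$ denote the standard basis vectors. Differentiating $J$ gives
$$\nabla J(v)=(1-\gamma)\mu+\sum_{s,a,s'}q_{s,a}P_a(s'|s)\,B^v_{s,a}\,(\gamma\mathbf e_{s'}-\mathbf e_s),\tag{4}$$
and therefore
$$\langle\nabla J(v),v-u\rangle=\langle\lambda^v,L^v-L^u\rangle.\tag{5}$$
The Hessian is a covariance: $h^\top\nabla^2J(v)h'=\eta\operatorname{Cov}_{\lambda^v}(A^h-r,\,A^{h'}-r)$. So $J$ is convex, and since $\|A^h-r\|_\infty\le2\|h\|_\infty$,
$$\|\nabla J(u)-\nabla J(v)\|_1\le4\eta\|u-v\|_\infty.\tag{6}$$

### 5.1 Structural results for the REPS objective

The first lemma shows that a poor policy supplies a descent direction.

**Lemma 1.** For every $v\in\mathbb R^{\mathcal S}$, the value vector $u$ of the policy $\pi^v$ lies in $\mathcal D$ and satisfies
$$R_\star-R(\pi^v)\le\frac{\log(1/\beta)}\eta+\langle\nabla J(v),v-u\rangle.$$

*Proof.* We have $\|u\|_\infty\le1/(1-\gamma)\le D$, and
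$$\begin{aligned}
R_\star&=\langle\lambda^{\pi_\star},L^v\rangle\le J(v)+\tfrac1\eta\log(1/\beta)&&\text{by (1) and (3)},\\
J(v)&=\langle\lambda^v,L^v\rangle-\tfrac1\eta\mathrm{KL}(\lambda^v\|q)\le\langle\lambda^v,L^v\rangle&&\text{by (3)},\\
R(\pi^v)&=\langle\lambda^v,L^u\rangle&&\text{by (2)}.
\end{aligned}$$
Combine the three lines and apply (5). ∎

The second lemma shows that a near-minimizer has no steep descent direction inside the box.

**Lemma 2.** Let $\sigma\in(0,1]$ and $v\in\mathcal D$. If $J(v)-\min_{\mathcal D}J\le\sigma^2/(32\eta D^2)$, then $\langle\nabla J(v),v-u\rangle\le\sigma$ for all $u\in\mathcal D$.

*Proof.* Put $\theta=\sigma/(16\eta D^2)\le1$. By (6) and $\|u-v\|_\infty\le2D$,
$$\min_{\mathcal D}J\le J(v+\theta(u-v))\le J(v)-\theta\langle\nabla J(v),v-u\rangle+8\eta D^2\theta^2.$$
Hence $\langle\nabla J(v),v-u\rangle\le\frac{\sigma^2}{32\eta D^2\theta}+8\eta D^2\theta=\sigma$. ∎

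### 5.2 Convergence rates

Like PLBN, we use the method of Allen-Zhu and Orecchia (2017) with the $\ell_\infty$ norm and the distance generating function $\|\cdot\|_2^2$.

**Algorithm 1 (Accelerated Gradient Descent).** Given an objective $f$ and a parameter $\alpha$, set $y_0=z_0=0$. For $t=0,\dots,T-1$, compute
$$\begin{aligned}
x_{t+1}&=\tfrac t{t+2}\,y_t+\tfrac2{t+2}\,z_t,\\
y_{t+1}&\in\arg\min_{y\in\mathcal D}\ \langle\nabla f(x_{t+1}),y\rangle+\tfrac\alpha2\|y-x_{t+1}\|_\infty^2,\\
z_{t+1}&=\arg\min_{z\in\mathcal D}\ \tfrac{t+2}{2\alpha}\langle\nabla f(x_{t+1}),z\rangle+\|z-z_t\|_2^2.
\end{aligned}$$

**Theorem 1** (Allen-Zhu and Orecchia, 2017, Theorem 4.1). Let $f$ be convex and differentiable, with $\|\nabla f(u)-\nabla f(v)\|_1\le\alpha\|u-v\|_\infty$ on $\mathcal D$. If $x^\star$ minimizes $f$ over $\mathcal D$, then $f(y_T)-f(x^\star)\le4\alpha\|x^\star\|_2^2/T^2$.

The first main result now follows.

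**Theorem 2.** Let $\epsilon\in(0,1]$ and $\eta\ge2\log(1/\beta)/\epsilon$. Run Algorithm 1 on $J$ with $\alpha\ge4\eta$ for
$$T\ge\frac{23\sqrt{\alpha\eta|\mathcal S|}\,D^2}{\epsilon}$$
iterations. Then $\pi^{y_T}$ is $\epsilon$-optimal.

*Proof.* By (6) and Theorem 1,
$$J(y_T)-\min_{\mathcal D}J\le\frac{4\alpha|\mathcal S|D^2}{T^2}\le\frac{\epsilon^2}{128\eta D^2}.$$
Lemma 2 gives $\langle\nabla J(y_T),y_T-u\rangle\le\epsilon/2$ for all $u\in\mathcal D$. Lemma 1 then gives $R_\star-R(\pi^{y_T})\le\epsilon/2+\epsilon/2$. ∎

With the smallest admissible $\eta$, $\alpha$ and $D$, the iteration bound is
$$\frac{92\sqrt{|\mathcal S|}\,\log(1/\beta)}{(1-\gamma)^2\epsilon^2}.$$
To recover PLBN's theorem, take $\eta=4\Lambda/\epsilon$, $D=D_0$ and $\alpha=\max\{4,|\mathcal S|+1\}\eta$. Then $\sqrt{\alpha\eta|\mathcal S|}\le(|\mathcal S|+1)\eta$, and $|\mathcal S||\mathcal A|\le1/\beta$ gives $D_0\le\frac{2(2+c'')}{3(1-\gamma)}$. So our bound is at most their $32\Lambda T_0$.

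## 6 Stochastic Gradients

As in PLBN, the learner now knows $r$ and $\mu$ and observes independent transitions $(s,a,s')$ with law $m_{s,a,s'}=q_{s,a}P_a(s'|s)$. A batch of $n$ transitions has an empirical law $\hat m_{s,a,s'}=\hat q_{s,a}\hat P_a(s'|s)$, where $\hat P$ is arbitrary at unseen pairs. We define $\hat A^v,\hat L^v,\hat B^v,\hat\lambda^v$ and $\hat J$ by substituting $(\hat q,\hat P)$ for $(q,P)$.

**Algorithm 2 (Biased Stochastic Gradient Descent).** Draw a batch of $n$ transitions and set $v_1=0$. For $t=1,\dots,T$, draw a fresh transition $(s_t,a_t,s'_t)$ and set
$$g_t=(1-\gamma)\mu+\hat B^{v_t}_{s_t,a_t}(\gamma\mathbf e_{s'_t}-\mathbf e_{s_t}),\qquad v_{t+1}=\Pi_{\mathcal D}(v_t-\tau g_t),$$
where $\Pi_{\mathcal D}$ is Euclidean projection. Return $\bar v=\frac1T\sum_{t=1}^Tv_t$.

This is PLBN's Algorithm 4 with their estimator, and $\bar v$ is the point they analyze. Step sizes and batch sizes are inputs to that algorithm. We hold both constant and reuse the batch, as they permit.

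Call the batch *$\kappa$-accurate* if
$$\sum_{s'}|\hat m_{s,a,s'}-m_{s,a,s'}|\le\kappa\,q_{s,a}\quad\text{for all }s,a.$$
Let $\mathbb E_t$ denote expectation given everything drawn before step $t$.

**Lemma 3.** Suppose the batch is $\kappa$-accurate with $\kappa\le1/(6\eta D)$. Then for all $t$ and all $v\in\mathcal D$:

- (a) $\|g_t\|_1\le5/\beta$ and $\mathbb E_t\|g_t\|_1^2\le25/\beta$;
- (b) $\|\mathbb E_tg_t-\nabla\hat J(v_t)\|_1\le4\kappa$;
- (c) $\|\hat L^v-L^v\|_\infty\le2D\kappa$ and $\|\nabla\hat J(v)-\nabla J(v)\|_1\le28\eta D\kappa$.

For $\delta\in(0,1)$, put $\ell=|\mathcal S|+\log(2|\mathcal S||\mathcal A|/\delta)$.

**Lemma 4.** Let $0<\xi\le\min\{1,1/\eta\}$, $\kappa=\xi/(32D)$ and $\tau=\beta\xi/100$. If $n,T\ge2^{12}\ell D^2/(\beta\xi^2)$, then with probability at least $1-\delta$ the batch is $\kappa$-accurate and $\hat J(\bar v)-\min_{\mathcal D}\hat J\le\xi$.

Both lemmas are proved in Appendix A. They yield the second main result.

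**Theorem 3.** Let $\epsilon\in(0,1]$, $\eta\ge2\log(1/\beta)/\epsilon$ and $\xi=\epsilon^2/(512\eta D^2)$. Run Algorithm 2 with $\tau=\beta\xi/100$ and
$$n,T\ge\frac{2^{30}\,\ell\,\eta^2D^6}{\beta\epsilon^4}.$$
Then $\pi^{\bar v}$ is $\epsilon$-optimal with probability at least $1-\delta$.

*Proof.* Work on the event of Lemma 4. Since $\hat J$ is itself a REPS objective, Lemma 2 applies to it with $\sigma=\epsilon/4$. Together with Lemma 3(c), this gives, for all $u\in\mathcal D$,
$$\langle\nabla J(\bar v),\bar v-u\rangle\le\langle\nabla\hat J(\bar v),\bar v-u\rangle+56\eta D^2\kappa\le\frac\epsilon4+\frac{56\,\epsilon^2}{2^{14}D}\le\frac\epsilon2.$$
Now apply Lemma 1. ∎

With the smallest admissible $\eta$ and $D$, or with $\eta=4\Lambda/\epsilon$ and $D=D_0$, the number of samples is
$$n+T=\widetilde O\Big(\frac{|\mathcal S|}{\beta(1-\gamma)^6\epsilon^6}\Big).$$
Since $|\mathcal S|\le1/\beta$, this is within PLBN's $N_0$.

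**Remark.** PLBN's output policy $\pi^{\bar v}$ depends on the true $P$. On the same event, the computable policy $\hat\pi(a|s)\propto\hat\lambda^{\bar v}_{s,a}$ is also $\epsilon$-optimal. Let $u=v^{\hat\pi}$ be its true value vector. By Lemma 3(c) and $\hat B^{\bar v}\le e^{2\kappa}/\beta$, the three lines in the proof of Lemma 1 become
$$R_\star\le\hat J(\bar v)+\tfrac\epsilon2+4D\kappa,\qquad\hat J(\bar v)\le\langle\hat\lambda^{\bar v},\hat L^{\bar v}\rangle,\qquad R(\hat\pi)\ge\langle\hat\lambda^{\bar v},\hat L^u\rangle-2D\kappa.$$
Thus $R_\star-R(\hat\pi)\le\epsilon/2+6D\kappa+\epsilon/4\le\epsilon$.

Finally, Assumption 3 yields the other two notions of optimality in PLBN. Up to an additive constant, their regularized return is $R_\eta(\pi)=R(\pi)-\frac1\eta\mathrm{KL}(\lambda^\pi\|q)$.

**Corollary 1.** Let Assumption 3 hold.

- (a) Theorems 2 and 3, applied with accuracy $(1-\gamma)\rho\epsilon$, give statewise $\epsilon$-optimal policies.
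- (b) If $D\ge D_0$, both theorems hold for every $\eta>0$ with the conclusion replaced by $\max_{\pi'}R_\eta(\pi')-R_\eta(\pi)\le\epsilon$, where $\pi$ is the returned policy.

The proof is in Appendix B. For fixed $\eta$, part (b) gives the rates $(1-\gamma)^{-2}\epsilon^{-1}$ and $(1-\gamma)^{-6}\epsilon^{-4}$. PLBN's rates are $(1-\gamma)^{-2}\epsilon^{-1}$ and $(1-\gamma)^{-8}\epsilon^{-4}$.

## 7 Conclusion

Both convergence guarantees for REPS follow from testing the gradient of its objective against the value function of the returned policy. Lemmas 1 and 2 do not depend on the optimizer, so they turn any convergence rate for $J$ on a box into a rate for the policy. The stochastic rate is still slower than the $\epsilon^{-2}$ of saddle-point methods, and we do not know whether Algorithm 2 can match it. We have not revisited PLBN's extension to Tsallis regularizers.

## A Stochastic Gradients Analysis

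### A.1 Proof of Lemma 3

Accuracy gives $|\hat q_{s,a}-q_{s,a}|\le\kappa q_{s,a}$. Since $\kappa\le1/6$, we have $\hat q\ge q/2$ and $|\log(\hat q/q)|\le2\kappa$ entrywise. As $\langle\hat q,\hat B^v\rangle=1$, it follows that $\langle q,\hat B^v\rangle\le2$ and $\hat B^v\le2/\beta$.

(a) We have $\|g_t\|_1\le1+2\hat B^{v_t}_{s_t,a_t}$. This is at most $5/\beta$ and has conditional mean at most $5$.

(b) Write the right side of (4) as $G(m,B^v)$. Then $\nabla\hat J(v)=G(\hat m,\hat B^v)$ and $\mathbb E_tg_t=G(m,\hat B^{v_t})$. For every $v$,
$$\|G(m,\hat B^v)-G(\hat m,\hat B^v)\|_1\le2\kappa\langle q,\hat B^v\rangle\le4\kappa.\tag{7}$$

(c) The identity $q(\hat P-P)=(\hat m-m)+(q-\hat q)\hat P$ shows that $\|\hat P_a(\cdot|s)-P_a(\cdot|s)\|_1\le2\kappa$. Hence $\|\hat L^v-L^v\|_\infty=\|\hat A^v-A^v\|_\infty\le2D\kappa$. Comparing numerators and denominators in the definition of the weights,
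$$|\log(\hat B^v/B^v)|\le4\eta D\kappa+2\kappa\le6\eta D\kappa\le1.$$
Since $|e^x-1|\le2|x|$ for $|x|\le1$, we get $|\hat B^v-B^v|\le12\eta D\kappa B^v$. As $\langle q,B^v\rangle=1$, this gives $\|G(m,\hat B^v)-G(m,B^v)\|_1\le24\eta D\kappa$. Add (7) and use $\eta D\ge1$. ∎

### A.2 Proof of Lemma 4

*A tail bound.* Let $X_1,\dots,X_k$ be an adapted sequence with $|X_i|\le1$, and let $\mathbb E_i$ denote expectation given the past. For any $b>0$, with probability at least $1-e^{-b}$,
$$\sum_iX_i\le\sum_i\mathbb E_i[X_i+X_i^2]+b.\tag{8}$$
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_ie^{X_i}\le\exp\mathbb E_i[X_i+X_i^2]$. So the exponential of the difference of the two sums has mean at most $1$, and Markov's inequality applies.

*The batch.* Fix $(s,a)$ and a sign vector $\omega\in\{\pm1\}^{\mathcal S}$. Apply (8) over the batch with $X_i=\frac\kappa2\,\omega_{s'_i}\mathbf 1\{(s_i,a_i)=(s,a)\}$ and $b=\ell$. Since $n\ge4\ell/(\beta\kappa^2)$, we obtain
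$$\sum_{s'}\omega_{s'}(\hat m_{s,a,s'}-m_{s,a,s'})\le\frac{\kappa q_{s,a}}2+\frac{2\ell}{n\kappa}\le\kappa q_{s,a}.$$
By a union bound, the batch is $\kappa$-accurate except with probability $2^{|\mathcal S|}|\mathcal S||\mathcal A|e^{-\ell}\le\delta/2$.

*The iterates.* Condition on a $\kappa$-accurate batch. Lemma 3 applies because $\xi\le1/\eta$. Let $u$ minimize $\hat J$ over $\mathcal D$, and put
$$Y_t=\langle g_t,u-v_t\rangle+\tfrac\tau2\|g_t\|_2^2.$$
Projection is nonexpansive, so $\|v_{t+1}-u\|_2^2\le\|v_t-u\|_2^2+2\tau Y_t$. Summing gives
$$\sum_tY_t\ge-\frac{|\mathcal S|D^2}{2\tau}.\tag{9}$$
By Lemma 3(a), $\frac\tau2\|g_t\|_1\le\xi/40\le D$, and so $|Y_t|\le3D\|g_t\|_1$. With $c=\tau/(18D^2)$, we therefore have $|cY_t|\le1$ and $cY_t^2\le\frac\tau2\|g_t\|_1^2$. Convexity of $\hat J$ and Lemma 3(a, b) give
$$\mathbb E_t[Y_t+cY_t^2]\le\hat J(u)-\hat J(v_t)+8D\kappa+\frac{25\tau}\beta=\hat J(u)-\hat J(v_t)+\frac\xi2.$$
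Apply (8) with $X_t=cY_t$ and $b=\log(2/\delta)$, and combine it with (9) and Jensen's inequality. Except with probability $\delta/2$,
$$\hat J(\bar v)-\hat J(u)\le\frac\xi2+\frac{D^2\big(|\mathcal S|/2+18\log(2/\delta)\big)}{\tau T}\le\frac\xi2+\frac{1800\,\ell D^2}{\beta\xi T}\le\xi.\qquad∎$$

## B Proof of Corollary 1

(a) For a policy $\pi$, let $d_s=-\sum_a\pi(a|s)A^{v^{\pi_\star}}_{s,a}$, which is nonnegative by Bellman optimality. Identity (1) with $v=v^{\pi_\star}$ gives $R_\star-R(\pi)=\sum_s\lambda^\pi_sd_s\ge\rho\|d\|_\infty$. Also $v^{\pi_\star}-v^\pi=d+\gamma P_\pi(v^{\pi_\star}-v^\pi)$, where $P_\pi$ is the transition matrix of $\pi$. Therefore
$$\|v^{\pi_\star}-v^\pi\|_\infty\le\frac{\|d\|_\infty}{1-\gamma}\le\frac{R_\star-R(\pi)}{(1-\gamma)\rho}.$$

(b) Let $v$ be the returned vector and $\pi=\pi^v$. The proofs of both theorems show that $\langle\nabla J(v),v-u\rangle\le\epsilon/2$ for all $u\in\mathcal D$, without using the lower bound on $\eta$. Only the choice of $u$ changes.

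Put $\phi=\frac1\eta\log(\lambda^\pi/q)$, and let $u$ be the value vector of $\pi$ for the reward $r-\phi$. At each state,
$$\log(\rho/|\mathcal A|)\le\eta\sum_a\pi(a|s)\phi_{s,a}\le\log(1/\beta),$$
so $\|u\|_\infty\le D_0$. Identity (2) is valid for arbitrary rewards. For any policy $\pi'$, (1)–(3) thus give
$$\begin{aligned}
R_\eta(\pi')&=J(v)-\tfrac1\eta\mathrm{KL}(\lambda^{\pi'}\|\lambda^v)\le J(v),\\
J(v)&=\langle\lambda^v,L^v-\phi\rangle-\tfrac1\eta\mathrm{KL}(\lambda^v\|\lambda^\pi)\le\langle\lambda^v,L^v-\phi\rangle,\\
R_\eta(\pi)&=\langle\lambda^v,L^u-\phi\rangle.
\end{aligned}$$
By (5), $R_\eta(\pi')-R_\eta(\pi)\le\langle\nabla J(v),v-u\rangle\le\epsilon/2$. ∎

## C Counterexamples to the Printed Statements

These examples justify the corrections in Section 4.3. All satisfy Assumptions 1–3, and none is used in the proofs above.

**The value of $\eta$.** Take two states and two actions, with $\mu$, $q$ and all transitions uniform, so that $\Lambda=\log16$. Let $\epsilon\le1/6$ and $\eta=1/(2\epsilon\Lambda)$. In each state, give the two actions rewards $1/\eta$ and $0$. For every $v$, the policy $\pi^v$ takes the worse action with probability $1/(1+e)$. Hence
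$$R_\star-R(\pi^v)=\frac{2\epsilon\log16}{1+e}>1.4\,\epsilon.$$
With the printed $\eta$, no REPS policy is $\epsilon$-optimal in either sense.

The next two examples share an MDP with $\gamma=1/2$, two actions and three states. The states $s_+$ and $s_-$ are absorbing, with rewards $1$ and $0$. At the third state $s_\circ$, the reward is $0$ and the actions $a_+$ and $a_-$ lead to $s_+$ and $s_-$. A policy $\pi$ loses value $\pi(a_-|s_\circ)$ at $s_\circ$, and
$$\frac{\pi^v(a_+|s_\circ)}{\pi^v(a_-|s_\circ)}\le\frac{q_{s_\circ,a_+}}{q_{s_\circ,a_-}}\,e^{\eta\|v\|_\infty}.\tag{10}$$
Here PLBN's smoothness parameter is $\alpha=4\eta$. In Algorithm 1, $y_{t+1}$ is within $\ell_\infty$ distance $(t+2)\|\nabla J(x_{t+1})\|_1/\alpha$ of $x_{t+1}$, and $z_{t+1}$ is within the same distance of $z_t$. So step $t$ raises $\eta\max\{\|y_t\|_\infty,\|z_t\|_\infty\}$ by at most $(t+2)\|\nabla J(x_{t+1})\|_1$. All implied constants below are absolute.

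**The logarithmic factor.** Let $\mu$ be uniform, so that $\rho=1/6$. Let $q$ put mass $\beta$ on $(s_\circ,a_+)$ and split the rest evenly. Since $\|\nabla J\|_1\le2$, we have $\eta\|y_T\|_\infty=O(T^2)$. By (10), as $\beta\to0$ the return gap is at least $1/12$ unless $T=\Omega(\sqrt{\log(1/\beta)})$. But with $\eta=4\Lambda/\epsilon$, the printed $T_0$ stays bounded as $\beta\to0$.

**Statewise optimality.** For small $\rho$, let $\mu$ put mass $2\rho$ on each of $s_\circ$ and $s_-$. Let $q$ put mass $\rho$ on each of their four state-action pairs and split the rest evenly at $s_+$. The assumptions hold with $\beta=\rho$.

While $\eta\|v\|_\infty\le1$, both $\mu$ and $\lambda^v$ put mass $1-O(\rho)$ on the absorbing state $s_+$, so (4) gives $\|\nabla J(v)\|_1=O(\rho)$. By induction, all iterates satisfy $\eta\|v\|_\infty\le1$ for $\Omega(\rho^{-1/2})$ steps, whatever the value of $\eta$. During these steps, (10) shows that the loss at $s_\circ$ is at least $1/(1+e)$. A statewise guarantee for Algorithm 1 must therefore depend polynomially on $1/\rho$, whereas $T_0$ depends on it only through logarithms.
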